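# The Optimal Constants of Universal Rates for Multiclass Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which leading constants can occur in optimal universal learning curves for multiclass classification. Hanneke, Moran, and Zhang (2023) showed that an infinite Littlestone tree forces expected error $1/(33n)$ for infinitely many $n$. Let $c(\mathcal H)$ be the best asymptotic coefficient of $1/n$ that a learner can guarantee on every $\mathcal H$-realizable distribution. We prove that, for countable label spaces, the set of values of $c(\mathcal H)$ is exactly $\{0\}\cup[1/2,\infty]$. For classes with finitely many labels at each point, it is exactly $\{0\}\cup[1,\infty]$. So the constant $1/33$ can be raised to $1/2$ and no further, it can be raised to $1$ for finite label spaces, and the linear regime has no second gap. On countable domains we also characterize $c(\mathcal H)$ exactly, by trees whose nodes are finite prediction problems. The classes with prescribed constants are built from secret sharing and finite groups of large girth.

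## 1 Introduction

In multiclass classification, a learner predicts labels from a space $\mathcal Y$ that may be infinite. The PAC learnable classes are those of finite DS dimension (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022). The PAC model lets the hard distribution change with the sample size. *Universal learning* (Bousquet et al., 2021) fixes the distribution and asks how fast the error decays as the sample grows.

Kalavasis et al. (2022) extended the binary theory of universal learning to finitely many labels, and Hanneke et al. (2023) extended it to countably many. A class without an infinite Littlestone tree is learnable at an exponential rate. A class with an infinite DSL tree, a tree of pseudo-cubes of growing dimension, requires arbitrarily slow rates. For the remaining classes, Hanneke et al. proved an upper bound of order $\log^2(n)/n$ and a lower bound of $1/(33n)$. Pabbaraju (2026) has since removed the logarithms. The orders of the rates are therefore settled.

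Less is known about the coefficient of $1/n$. For binary classes of VC dimension $d$, Haussler et al. (1994) proved the uniform bound $d/(n+1)$, and Li et al. (2001) showed that it is asymptotically tight for some classes. Schuurmans (1997) and Antos and Lugosi (1998) proved fixed-distribution lower bounds for particular classes. The closest work to ours is that of Bousquet et al. (2023). They determine the universal coefficient of a binary class within a factor of $800$ by an integer, the VCL dimension, and ask how far that factor can be reduced.

The jump from $e^{-n}$ to $1/n$ means that small positive coefficients are impossible. How wide is this gap? Does it depend on the label space? Are there other gaps? The simplest examples have coefficients $1/2,2/3,3/4,\dots$, which might suggest that the trichotomy begins a discrete hierarchy. We show that it does not.

**Contributions.** Theorem 2 identifies the set of all optimal constants, both for general countable label spaces and for classes with finitely many labels at each point. It combines sharp lower bounds (Theorem 3) with a construction that attains every constant those bounds allow (Theorem 4). Theorem 7 gives an exact formula for the constant of any class on a countable domain.

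**Outline.** Sections 1.1–1.3 contain the definitions, results and open questions. Section 2 gives three examples, and Section 3 explains the main ideas. Full proofs are in the appendices.

### 1.1 The multiclass learning problem and the optimal constant

Let $\mathcal X$ be Polish, $\mathcal Y$ countable, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ nonempty. We assume that $\mathcal H$ is *measurable*: it is parametrized by a Polish space with a Borel evaluation map. We call $\mathcal H$ *pointwise finite* if $\{h(x):h\in\mathcal H\}$ is finite for every $x$. This holds whenever $\mathcal Y$ is finite.

Write $\mathrm{er}_P(h)=P\{(x,y):h(x)\ne y\}$. A distribution $P$ is *realizable* if $\inf_{h\in\mathcal H}\mathrm{er}_P(h)=0$. A learner maps $n$ independent examples to a classifier $\hat h_n$ in a universally measurable way. Learners may be randomized, although our upper bounds can be made deterministic (Appendix A.2).

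**Definition 1 (Optimal constant).**
$$c(\mathcal H):=\inf_{(\hat h_n)}\ \sup_{P\text{ realizable}}\ \limsup_{n\to\infty}\ n\,\mathbf E[\mathrm{er}_P(\hat h_n)].$$

We use the following part of Hanneke et al. (2023, Theorem 8). If $\mathcal H$ has no infinite Littlestone tree, then some learner has exponentially decaying expected error on every realizable distribution. In that case $c(\mathcal H)=0$.

### 1.2 Main results

**Theorem 2.** *The set of values of $c(\mathcal H)$ is*

- *$\{0\}\cup[1/2,\infty]$ as $\mathcal H$ ranges over all measurable classes with countable label spaces;*
- *$\{0\}\cup[1,\infty]$ as $\mathcal H$ ranges over the pointwise finite ones.*

The excluded values are ruled out by a lower bound.

**Theorem 3.** *Suppose $\mathcal H$ has an infinite Littlestone tree. For every learner there is a realizable $P$ with*
$$\limsup_{n\to\infty} n\,\mathbf E[\mathrm{er}_P(\hat h_n)]\ge 1/2 .$$
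*If $\mathcal H$ is pointwise finite, then $1/2$ can be replaced by $1$.*

Our main construction shows that nothing else is excluded.

**Theorem 4.** *For every real $c\ge1/2$ there is a measurable class, with countable $\mathcal X$ and $\mathcal Y$, such that:*

- *one learner has $\limsup_n n\,\mathbf E[\mathrm{er}_P(\hat h_n)]\le c$ for all realizable $P$;*
- *every learner has $\limsup_n n\,\mathbf E[\mathrm{er}_P(\hat h_n)]\ge c$ for some realizable $P$.*

*If $c\ge1$, the class can be chosen pointwise finite.*

In particular, no integer-valued dimension determines $c(\mathcal H)$. We next define a real-valued quantity that does.

A *pattern* is a finite subset of $\mathcal X\times\mathcal Y$ with at most one label per point. A *block* is a nonempty finite family of nonempty patterns. One may view it as a finite partial concept class (Alon et al., 2021).

A *rule* $a$ assigns a sub-probability distribution $a(\cdot\mid S,x)$ on $\mathcal Y$ to each finite multiset $S$ of examples and each test point $x$. Let $\lambda$ be a finite discrete measure on examples, with total mass $|\lambda|$. Let $\Pi_\lambda$ contain $\mathrm{Poisson}(\lambda(z))$ copies of each example $z$, independently. The *risk* of $a$ is
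$$r(a,\lambda):=\sum_{(x,y)}\lambda(x,y)\,\mathbf E\big[1-a(y\mid \Pi_\lambda,x)\big].$$

**Definition 5 (Hardness).** The hardness of a block $B$ is
$$\kappa(B):=\inf_a\ \sup_\lambda\ \frac{r(a,\lambda)}{1-e^{-|\lambda|}},$$
where $\lambda$ ranges over the nonzero measures supported on a single pattern of $B$.

**Definition 6 (Block tree).** A *block tree* is an infinite rooted tree in which every node carries a block and has one outgoing edge for each pattern of that block. We require the union of the patterns along each finite path from the root to be a pattern. It is a block tree *for $\mathcal H$* if each such union is consistent with some $h\in\mathcal H$.

Let $\tau(\mathcal H)$ be the supremum of those $t\ge0$ for which $\mathcal H$ has a block tree with hardness greater than $t$ at every node, where $\sup\emptyset=0$.

Infinite Littlestone trees are the block trees whose blocks have the form $\{\{(x,y)\},\{(x,y')\}\}$ with $y\ne y'$. DSL trees are block trees whose blocks are pseudo-cubes.

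**Theorem 7.** *Every class satisfies $c(\mathcal H)\ge\tau(\mathcal H)$. If $\mathcal X$ is countable, then $c(\mathcal H)=\tau(\mathcal H)$.*

### 1.3 Future direction

Two questions remain open. First, our pointwise finite classes have no uniform bound on the number of labels. For a fixed finite $\mathcal Y$ with at least two labels, we show that the least positive constant is $1$, but we do not know whether all larger values occur. Second, we do not know whether equality holds in Theorem 7 on uncountable domains, where our compactness argument need not give a measurable rule.

## 2 Examples

**Example 1 (Constant $1/2$).** Let $\mathcal X$ be the set of finite binary words. For each nonempty word $u$, let $h_u(v)$ be the bit of $u$ that follows $v$ if $v$ is a proper prefix of $u$. Otherwise let $h_u(v)=\star_u$, a label used by no other hypothesis. This class has an infinite Littlestone tree, and its constant is $1/2$ (Appendix D). Words over $k$ letters give $1-1/k$.

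**Example 2 (Constant $1$).** Replace every $\star_u$ in Example 1 by $0$. The resulting binary class has the same Littlestone tree and has VC dimension $1$. By Theorem 3 and the bound of Haussler et al. (1994), its constant is $1$. Merging the labels exactly doubles the optimal constant.

**Example 3 (Constants just above $1/2$).** Case 1 of Appendix E gives a class with constant $1/2+\varepsilon$ for every $0<\varepsilon\le0.015$. So even the least positive constant is not isolated.

## 3 Technical Overview

### 3.1 Trees of blocks

A block that receives probability of order $1/n$ is sampled like a Poisson process, and its risk is its contribution to $n$ times the error. Suppose we put intensities $\lambda_1,\lambda_2,\dots$ along a branch. An example from a deep block may reveal all earlier patterns, so we count errors in a block only when no deeper block is sampled. The denominator in Definition 5 makes the resulting sum telescope:
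$$\sum_j(1-e^{-|\lambda_j|})\,e^{-\sum_{l>j}|\lambda_l|}=1-e^{-\sum_j|\lambda_j|}.\tag{1}$$
This gives the lower bound in Theorem 7. It is tight when each point names the path leading to it. Theorem 4 thus reduces to constructing blocks with nearly any prescribed hardness.

### 3.2 The two gaps

A Littlestone node has hardness $1/2$. In a pointwise finite class, we can also fix the label of any additional point while keeping an infinite Littlestone tree. This produces either points with many possible labels or long chains of thresholds. In both cases the hardness tends to $1$. Example 1 escapes this argument because a label $\star_u$ identifies the hypothesis.

### 3.3 Every constant occurs

The obstacle is that adding one pattern to a block can raise its hardness by a fixed amount, since the distribution can concentrate on the new pattern.

We arrange the patterns on a finite network of large girth. Through secret sharing, one point reveals nothing about the location in the network, two points narrow it to a small cell, and three identify it. The learner must divide its errors among the members of each cell. Inside a ball, which is tree-like, it can push errors away from the center and achieve a value $\alpha$. On the whole network, averaging forces a larger value $\beta$.

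Now insert the vertices one at a time. At each step, blend the old optimal rule with the rule centered at the new vertex, using a weight that varies slowly with distance. The hardness then passes from $\alpha$ to $\beta$ in arbitrarily small steps. Five instances of this construction cover $(1/2,0.7)$, and an operation that adds $1/(2e)$ covers the rest. The use of locally sparse structures to rule out gaps is in the spirit of Frankl and Rödl (1984).

## Appendix A. Preliminaries

### A.1 Notation and basic facts

We write $[M]=\{1,\dots,M\}$. The root of a tree is at level $1$. The *ratio* of $a$ at $\lambda$ is $r(a,\lambda)/(1-e^{-|\lambda|})$, which is at least the risk.

Let $\lambda=\Lambda p$ with $p$ a probability measure. Let $\ell_N$ be the expected number of errors of $a$ when each of $N$ independent draws from $p$ is predicted from the other $N-1$. Conditioning on the size of $\Pi_\lambda$ gives
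$$r(a,\lambda)=e^{-\Lambda}\sum_{N\ge1}\ell_N\frac{\Lambda^N}{N!},\qquad \text{ratio}=\frac1{e^\Lambda-1}\sum_{N\ge1}\ell_N\frac{\Lambda^N}{N!}.\tag{2}$$
So the ratio is a weighted average of the $\ell_N$.

We only use rules on countable sets of examples. These rules form a compact metrizable space under pointwise convergence, on which $r(\cdot,\lambda)$ is continuous and affine. Hence the infimum defining $\kappa(B)$ is attained. Also, if $\lambda_m\uparrow\lambda$, then $r(a,\lambda_m)\to r(a,\lambda)$.

A block consisting of one point with $k$ possible labels has hardness $1-1/k$. Indeed, every rule has $\ell_1\ge1-1/k$ for some label, and we may let $\Lambda\to0$. Conversely, guessing uniformly until the point is seen gives $\ell_1=1-1/k$ and $\ell_N=0$ for $N\ge2$.

### A.2 From rules to learners

Let $\mathcal X$ be countable and put $s_n=n-n^{2/3}$. A learner may reserve $O(\sqrt n)$ examples, draw $N\sim\mathrm{Poisson}(s_n)$, and run a rule $a$ on $N$ of the other examples. Any probability left unassigned by $a$ goes to a fixed label. There are too few examples with probability $o(1/n)$, so
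$$n\,\mathbf E[\mathrm{er}_P(\hat h_n)]\le(1+o(1))\,r(a,s_nP)+o(1).\tag{3}$$
The rule may depend on the reserved examples, in which case (3) holds conditionally on them.

Randomization can be removed. Reserve $\lceil\sqrt n\rceil$ further pairs of examples. Each pair with unequal entries gives a fair bit through its order in a fixed enumeration of $\mathcal X\times\mathcal Y$. Unless $P$ is a point mass, this yields $\lceil2\log_2n\rceil$ fair bits with probability $1-e^{-\Omega(\sqrt n)}$. These bits simulate the probability of each output label to within $n^{-2}$. Point masses are handled by repeating the label of any test point seen in the sample.

## Appendix B. Trees of Blocks

### B.1 The lower bound

**Lemma 8.** *Let $0<\delta\le1/2$ and $t\ge4\delta$. Suppose all blocks in the first $m$ levels of a block tree have hardness at least $t$. For every rule $a$ there is a measure $\lambda$, supported on the patterns of one path of length $m$, with*
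$$r(a,\lambda)\ge(t-4\delta)(1-e^{-m\delta}).$$

**Proof.** We first show that, for any rule and any block of hardness at least $t$, some measure of mass at least $\delta$ on a pattern has ratio at least $t-4\delta$.

Choose $\Lambda p$ with ratio greater than $t-\delta$. If $\Lambda\ge\delta$, we are done. Otherwise its ratio is at most $(\ell_1+\delta)/(1-\delta/2)\le\ell_1+2\delta$. The ratio at $\delta p$ is then at least $e^{-\delta}\ell_1\ge\ell_1-\delta\ge t-4\delta$.

Now descend the tree. Given $\lambda_1,\dots,\lambda_{j-1}$, define
$$a_j(y\mid S,x)=\mathbf E\,a(y\mid S+\Pi_{\lambda_1+\dots+\lambda_{j-1}},x).$$
Choose $\lambda_j$ for $a_j$ and the current block as above, and follow the edge of a pattern supporting it. Put $\lambda=\sum_{j\le m}\lambda_j$. Count errors on $\lambda_j$ only when all later Poisson samples are empty. By (1),
$$r(a,\lambda)\ge\sum_j r(a_j,\lambda_j)\,e^{-\sum_{l>j}|\lambda_l|}\ge(t-4\delta)(1-e^{-|\lambda|}).$$
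Finally, $|\lambda|\ge m\delta$. ∎

**Proposition 9.** *Let $t>0$. Suppose $\mathcal H$ has a block tree in which the minimum hardness at level $j$ has limit inferior at least $t$. For every learner there is a realizable $P$ with $\limsup_n n\,\mathbf E[\mathrm{er}_P(\hat h_n)]\ge t$.*

**Proof.** Fix positive numbers $t_k<t$ tending to $t$. We construct nested finite paths, distributions $P_k$ supported on their patterns, and increasing sample sizes $n_k$ such that
$$n_k\,\mathbf E[\mathrm{er}_{P_k}(\hat h_{n_k})]>t_k.\tag{4}$$
Start with a point mass $P_0$ on a path of length one.

Suppose $P_{k-1}$ is given. For $|S|\le n$, run the learner on a uniformly random ordering of $S$ together with $n-|S|$ independent draws from $P_{k-1}$. Let $a_n(\cdot\mid S,x)$ be the distribution of its prediction at $x$. Set $a_n=0$ for larger $S$. Along a subsequence, $a_n$ converges to a rule $a$.

Apply Lemma 8 sufficiently far below the current path. This gives an extension of the path and a measure $\lambda$ on it with $r(a,\lambda)>t_k$. Consider the mixture
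$$(1-|\lambda|/n)P_{k-1}+\lambda/n .$$
In a sample of size $n$, the multiset drawn from its second component converges in total variation to $\Pi_\lambda$. Along the subsequence, $n$ times the learner's expected error on this mixture therefore has limit inferior at least $r(a,\lambda)$. So the mixture satisfies (4) for arbitrarily large $n=n_k$, and we take it as $P_k$.

For a fixed sample size, expected error is continuous in total variation. Thus (4) persists on a closed ball of some radius $\eta_k\in(0,1]$ around $P_k$. Put $\eta_0=1$, and choose each $n_k$ so large that $\|P_k-P_{k-1}\|\le2^{-k}\min_{i<k}\eta_i$. Then $P_k$ converges to a distribution $P$ that satisfies all the inequalities (4). It is supported on one branch, every finite part of which is consistent with $\mathcal H$. Hence it is realizable. ∎

### B.2 The upper bound

The next proof uses an ordinal rank, following Bousquet et al. (2021). It avoids their majority vote, which would lose a constant factor.

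**Proposition 10.** *Let $\mathcal X$ be countable and $t\ge0$. If $\mathcal H$ has no block tree with hardness greater than $t$ at every node, then $c(\mathcal H)\le t$.*

**Proof.** Let $D_0$ be the set of patterns consistent with $\mathcal H$. Put $\sigma\in D_{\alpha+1}$ if some block $B$ with $\kappa(B)>t$ satisfies $\sigma\cup\sigma'\in D_\alpha$ for all $\sigma'\in B$. Take intersections at limit ordinals.

Each $D_\alpha$ is closed under taking subpatterns, so the sequence decreases and eventually stabilizes. A member of the stable set would generate a block tree of the excluded kind. The stable set is therefore empty. Each consistent pattern $\sigma$ thus has a *rank*, the largest $\alpha$ with $\sigma\in D_\alpha$. Extending a pattern cannot increase its rank.

Let $G_\sigma=\{\sigma':\sigma\cup\sigma'\in D_{\mathrm{rank}(\sigma)}\}$. Every block contained in $G_\sigma$ has hardness at most $t$. By compactness, a single rule $a_\sigma$ has risk at most $t$ for all measures supported on a member of $G_\sigma$.

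Let $P$ be realizable. Every finite subset of its support is consistent with $\mathcal H$. Choose one such subset $\sigma_0$ of least rank. With probability $1-e^{-\Omega(\sqrt n)}$, the set $\sigma$ of the first $\lceil\sqrt n\rceil$ examples contains $\sigma_0$. In that event every finite subset of the support lies in $G_\sigma$, so $r(a_\sigma,sP)\le t$ for all $s$. Run $a_\sigma$ on the remaining examples and apply (3). ∎

### B.3 Concluding proof

Theorem 7 follows from Propositions 9 and 10. ∎

## Appendix C. The Two Gaps

### C.1 Thresholds

A *threshold block of length $M$* has distinct points $x_1,\dots,x_M$, labels $y_m^0\ne y_m^1$, and one pattern for each $\theta\in\{0,\dots,M\}$. That pattern labels $x_m$ by $y_m^0$ if $m\le\theta$ and by $y_m^1$ otherwise. We homogenize a rule on such a block by Ramsey's theorem, as in Alon et al. (2019).

**Lemma 11.** *For every $\varepsilon>0$, every sufficiently long threshold block has hardness at least $1-\varepsilon$.*

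**Proof.** Fix $\eta,\Lambda>0$, integers $N_0,L$, and a rule. Given $N\le N_0$ distinct points, let $E_0,\dots,E_N$ be the expected numbers of leave-one-out errors under their $N+1$ threshold labelings. Consecutive labelings differ at one point, where their error probabilities sum to at least $1$. Hence $\sum_iE_i\ge N$.

Color each such set of points by the vector $(E_i)$, rounded down to multiples of $\eta$. If $M$ is large enough, independently of the rule, there are $L$ points on which the color is constant for each $N\le N_0$.

Give each of these points mass $\Lambda/L$, and choose one of their $L+1$ threshold labelings uniformly. Conditional on $N$ draws being distinct, the number of them below the threshold is uniform on $\{0,\dots,N\}$. For small $\eta$ and large $L$, the average risk is therefore at least
$$\sum_{N=1}^{N_0}e^{-\Lambda}\frac{\Lambda^N}{N!}\Big(1-\frac{N^2}L\Big)\Big(\frac N{N+1}-\eta\Big).$$
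This exceeds $1-\varepsilon$ if $\eta$ is small and $\Lambda$, $N_0$, $L$ are chosen large in that order. ∎

### C.2 Pointwise finite classes

In this subsection $\mathcal H$ is pointwise finite. Call a pattern $\sigma$ *rich* if the subclass consistent with $\sigma$ has an infinite Littlestone tree. Subpatterns of rich patterns are rich.

**Lemma 12.** *If $\sigma$ is rich and $x\in\mathcal X$, then $\sigma\cup\{(x,y)\}$ is rich for some $y$.*

**Proof.** Take a tree witnessing that $\sigma$ is rich. To each node attach the set of labels at $x$ that are consistent with $\sigma$ and the path to that node. These sets are finite and nonempty, and they decrease along paths. Below a node whose set has minimum size, they are all equal. Any label in that set works. ∎

The next lemma adapts Shelah's extraction of thresholds from trees; see Alon et al. (2019) and Jung et al. (2020). We need each resulting threshold pattern to remain rich.

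**Lemma 13.** *Suppose that every $x$ has at most $k$ labels $y$ for which $\sigma_0\cup\{(x,y)\}$ is rich. Then, for every rich $\sigma\supseteq\sigma_0$ and every $M$, there is a threshold block $B$ of length $M$ such that $\sigma\cup\sigma'$ is rich for all $\sigma'\in B$.*

**Proof.** At each point, rename the labels in question by elements of $[k]$.

Every finite coloring of an infinite Littlestone tree contains a monochromatic infinite Littlestone tree. To see this, note that below some node, some color occurs in every subtree; otherwise we could descend and eliminate the colors one by one. Choose a node of that color, then one below each of its two edges, and continue.

Start with $\sigma^0=\sigma$ and a tree $T_0$ witnessing its richness. Suppose $\sigma^j$ and $T_j$ are given. Repeated use of Lemma 12 extends $\sigma^j$ to a labeling $f_j$ of all points of $T_j$ whose finite restrictions are rich. Pass to a Littlestone tree inside $T_j$ on which $f_j$ has a constant value $b_j$.

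Let $x_{j+1}$ be its root, and choose an edge at the root with label $a_{j+1}\ne b_j$. Put $\sigma^{j+1}=\sigma^j\cup\{(x_{j+1},a_{j+1})\}$, and let $T_{j+1}$ be the tree below that edge. Then $\sigma^{j+1}$ is rich, so $a_{j+1}\in[k]$.

We have $f_j(x_m)=a_m$ for $m\le j$ and $f_j(x_m)=b_j$ for $m>j$. Choose $j_0<\dots<j_M$ with the same pair $(a_{j+1},b_j)$. The restrictions of $f_{j_0},\dots,f_{j_M}$ to $x_{j_0+1},\dots,x_{j_{M-1}+1}$ form the required block. ∎

### C.3 Concluding proof

**Proof of Theorem 3.** Littlestone nodes have hardness $1/2$, so Proposition 9 gives the first claim.

Let $\mathcal H$ be pointwise finite. Suppose first that every rich pattern admits points with arbitrarily many rich extensions. We can then build a block tree whose blocks at level $j$ consist of one point with $j$ labels. Their hardness is $1-1/j$.

Otherwise, Lemma 13 applies to some rich $\sigma_0$. It gives a block tree with threshold blocks of length $j$ at level $j$, to which Lemma 11 applies. In both cases, Proposition 9 applies with $t=1$. ∎

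## Appendix D. From Blocks to Classes

The *stack* of blocks $B_1,B_2,\dots$ is the block tree whose nodes at level $j$ are the sequences $v\in B_1\times\dots\times B_{j-1}$. Node $v$ carries a copy of $B_j$ in which each point $x$ is renamed $(v,x)$.

**Lemma 14.** *If $\kappa(B_j)\le c$ for all $j$, then one rule has ratio at most $c$ at every nonzero finite measure supported on a branch of the stack.*

**Proof.** Consider a test point $(v,x)$ at level $j$. If the sample contains a deeper point, that point names the pattern used at $v$, and we predict from this pattern. Otherwise we apply an optimal rule for $B_j$ to the examples at $v$.

Let $\lambda_j$ be the part of the measure at level $j$. That level contributes at most $c(1-e^{-|\lambda_j|})e^{-\sum_{l>j}|\lambda_l|}$ to the risk. Now sum using (1). ∎

Let $\mathcal K$ be the set of real $c>0$ such that, for every $\varepsilon>0$, some block satisfies $c-\varepsilon<\kappa(B)\le c$. By Appendix A.1, $1/2\in\mathcal K$.

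**Proposition 15.** *The conclusions of Theorem 4 hold for every $c\in\mathcal K$.*

**Proof.** Choose blocks with $\kappa(B_j)\le c$ and $\kappa(B_j)\to c$. Let $\mathcal X$ be the countable set of points of their stack. The stack will be a block tree for each of the two classes below, so Proposition 9 gives both lower bounds.

*The general class.* For each nonempty finite path $u$, let $h_u$ agree with the patterns on $u$ and take a new label $\star_u$ elsewhere. This completion by private labels is also used by Pabbaraju (2024). The class is countable, hence measurable.

Use $h_u$ whenever the sample contains $\star_u$, and use the rule of Lemma 14 otherwise. If a realizable $P$ gives positive mass to $\star_u$, then $h_u$ has zero error, and $r(a,sP)\le se^{-\Omega(s)}$.

If $P$ gives no mass to the new labels, then every finite subset of its support lies on a branch. The space of branches is compact, so the whole support lies on one branch, and $r(a,sP)\le c$. In both cases (3) gives the upper bound.

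*The pointwise finite class.* Let $c\ge1$. For each infinite branch $\pi$, let $h_\pi$ agree with the patterns on $\pi$. At every other point of level $j$, let it take a new label that names the first $j$ patterns of $\pi$. Each point has finitely many labels. Evaluation is continuous in $\pi$, so the class is measurable. By compactness, every realizable $P$ is supported on the graph of some $h_\pi$.

Split the part of $sP$ at level $j$ into $\lambda_j$, on the patterns of $\pi$, and $\mu_j$, on the new labels. Any example from $\mu_j$ or from a deeper level determines $h_\pi$ on level $j$. In that event we predict correctly. Otherwise we use the rule of Lemma 14.

Let $w_j$ be the probability that no deeper example occurs. Level $j$ contributes at most
$$w_j\Big(|\mu_j|e^{-|\mu_j|}+c\,e^{-|\mu_j|}(1-e^{-|\lambda_j|})\Big)\le c\,w_j\big(1-e^{-|\lambda_j|-|\mu_j|}\big).$$
Here we used $xe^{-x}\le1-e^{-x}$ and $c\ge1$. By (1) the risk is at most $c$, and (3) completes the proof. ∎

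## Appendix E. Blocks of Every Hardness

It remains to prove that $[1/2,\infty)\subseteq\mathcal K$.

### E.1 Adding a free point

For a block $B$ and a new point $x_0$, let
$$B^+=\{\sigma\cup\{(x_0,y)\}:\sigma\in B,\ y\in\{0,1\}\}.$$

**Lemma 16.** *If $c\in\mathcal K$ and $c\ge1/2$, then $c+1/(2e)\in\mathcal K$.*

**Proof.** Stack copies of a block with hardness in $(c-\varepsilon,c]$. Let $B$ consist of the unions along paths of length $m$. By Lemma 14, $\kappa(B)\le c$. By Lemma 8, if $m$ is large, every rule has risk at least $c-2\varepsilon$ at some measure on a pattern of $B$.

On $B^+$, combine an optimal rule for $B$ with a fair guess at $x_0$ when it is unseen. Let $x_0$ have mass $s$, let the other points have total mass $\Lambda$, and put $w=e^{-\Lambda}$. The risk is at most
$$c(1-w)+\tfrac12se^{-s}\le\big(c+\tfrac1{2e}\big)(1-we^{-s}).$$
The inequality is linear in $w$ and holds at $w=0$ and $w=1$. Thus $\kappa(B^+)\le c+1/(2e)$.

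Conversely, take any rule for $B^+$. Give $x_0$ mass $1$ and a uniformly random label. Averaging over its label and its sampled copies gives a rule for $B$. Choose a measure on which that rule has risk at least $c-2\varepsilon$. On average over its label, $x_0$ contributes a further risk of at least $1/(2e)$. Hence $\kappa(B^+)\ge c+1/(2e)-2\varepsilon$. ∎

### E.2 The construction

We use five choices of a label group $\mathbb Z_k$ and a set of *offsets* $O\subseteq\mathbb Z_k^2$. For each row we will prove that $(\alpha,\beta)\subseteq\mathcal K$.

| Case | $k$ | $O$ | Variant | $\alpha$ | $\beta$ |
|---|---|---|---|---|---|
| 1 | 2 | $\{00,10,01\}$ | plain | $1/2$ | $0.5151$ |
| 2 | 2 | $\{00,10,01,11\}$ | plain | $0.515$ | $0.587$ |
| 3 | 2 | $\{00,10\}$ | ordered | $0.585$ | $0.661$ |
| 4 | 2 | $\{00,10,01,11\}$ | free point | $0.66$ | $0.669$ |
| 5 | 3 | $\{00,10,01,11\}$ | plain | $2/3$ | $0.7$ |

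**The network.** Fix $M\ge3$ and $R\ge1$. Take the free product of cyclic groups of order $|O|$, one for each pair $\{i,j\}\subseteq[M]$. Free products of finite groups are residually finite (Gruenberg, 1957). So there is a homomorphism onto a finite group $\Omega$ that is injective on the reduced words with at most $R+1$ syllables.

Call the elements of $\Omega$ *states*. Call the left cosets of the factor indexed by $\{i,j\}$ the *$\{i,j\}$-cells*. Two distinct states are adjacent if they share a cell, and distance refers to this graph. Normal forms in the free product give two properties.

1. Cells belonging to different pairs share at most one state.
2. Fix a state $\omega_0$. Every cell meeting the ball of radius $R$ around $\omega_0$ has a unique member nearest to $\omega_0$, called its *parent*. Every state in that ball is the parent of all but at most one of its cells.

**The patterns.** Choose a bijection from each cell onto $O$. Let $o_{ij}(\omega)$ be the offset assigned to $\omega$ in its $\{i,j\}$-cell. For each pair, number the cells by the elements of $\mathbb Z_q$, where $q=|\Omega|/|O|$.

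For a state $\omega$, labels $y\in\mathbb Z_k^M$, and $i<j$, define the *secret*
$$g_{ij}(\omega,y)=\big(\mathrm{cell}_{ij}(\omega),\ (y_i,y_j)+o_{ij}(\omega)\big)\in G:=\mathbb Z_q\times\mathbb Z_k^2 .$$
In case 3, replace the last coordinate by $0$, so that this secret does not involve $y_j$.

We split each secret by additive secret sharing (see Ito et al., 1987). Choose shares $s_{ij},s_{ji}\in G$ with $s_{ij}+s_{ji}=g_{ij}(\omega,y)$. The point at *position* $i$ is $x_i=(i,(s_{ij})_{j\ne i})$. Each choice of $\omega$, $y$ and shares gives a pattern $\{(x_i,y_i):i\in[M]\}$.

For $\Omega'\subseteq\Omega$, let $B(\Omega')$ consist of all these patterns with $\omega\in\Omega'$. In case 4, also add a free point $x_0$ as in Appendix E.1.

**What a rule sees.** Let $I\subseteq[M]$ be the set of positions that occur in the sample or as the test point. The points at these positions determine the secrets of the pairs inside $I$. If the shares are uniform subject to their sums, these points carry no other information about $(\omega,y)$.

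- If $|I|\ge3$, property 1 determines $\omega$. The secrets then determine all labels in $I$, except for $y_{\max I}$ in case 3.
- If $|I|=2$, the cell is known. Outside case 3, the observed label reveals one coordinate of the offset, and the rule must guess the other. So the ambiguities are the edges of the graph on $O$ that joins offsets differing in one coordinate.
- If $I=\{i<j\}$ in case 3, the rule must guess between the two offsets to predict $y_i$, and it has no information about $y_j$.

### E.3 The whole network is hard

**Lemma 17.** *In each case, $\kappa(B(\Omega))>\beta$ for all sufficiently large $M$, uniformly in $R$.*

**Proof.** Choose the state, labels and shares uniformly, and give each position mass $\Lambda/M$. Condition on $N$ draws having distinct positions. For fixed $N$, this event has probability tending to $1$ as $M\to\infty$.

For $N=1$, the expected error is at least $1-1/k$.

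For $N=2$, the offset is uniform on $O$ given the two points. The error probabilities at the two ends of an edge sum to at least $1$. The expected number of leave-one-out errors is therefore at least $2/3$ in case 1 and at least $1$ in cases 2, 4 and 5. In case 3 each of the two predictions errs with probability at least $1/2$.

For $N\ge3$ in case 3, the prediction at the largest position still errs with probability at least $1/2$. In case 4, give the free point mass $s$ and an independent uniform label. It contributes risk at least $se^{-s}/2$.

By (2), as $M\to\infty$ we obtain the following lower bounds, valid for every rule.

| Case | Lower bound | Parameters | Value |
|---|---|---|---|
| 1 | $(\Lambda/2+\Lambda^2/3)/(e^\Lambda-1)$ | $\Lambda=3/8$ | $0.51511\ldots$ |
| 2 | $(\Lambda/2+\Lambda^2/2)/(e^\Lambda-1)$ | $\Lambda=4/5$ | $0.58749\ldots$ |
| 3 | $1/2+\Lambda^2/(4(e^\Lambda-1))$ | $\Lambda=8/5$ | $0.66190\ldots$ |
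| 4 | $((\Lambda+\Lambda^2)e^{-\Lambda}+se^{-s})/(2(1-e^{-\Lambda-s}))$ | $\Lambda=6/5,\ s=3/4$ | $0.67004\ldots$ |
| 5 | $(2\Lambda/3+\Lambda^2/2)/(e^\Lambda-1)$ | $\Lambda=1/2$ | $0.70651\ldots$ |

Each value exceeds the corresponding $\beta$. ∎

### E.4 Every ball is easy

Call a rule *normal* if it repeats the label of any test point it has seen, and guesses uniformly on an unseen test point whenever $|I|\le1$.

**Lemma 18.** *For every state $\omega_0$, some normal rule has ratio at most $\alpha$ at every measure on a pattern whose state is within distance $R$ of $\omega_0$.*

**Proof.** The rule predicts every label that is determined. It guesses uniformly at an unseen $x_0$ in case 4, and at an unseen position $\max I$ in case 3. For all other predictions it ignores $x_0$. It remains to divide the error on each edge of each cell, which we do using the parents from property 2.

Fix a pattern with state in the ball. That state is a parent in all its cells, except possibly for one *exceptional pair* of positions. Let $\Lambda p$ be the measure on the positions in $[M]$, and define $\ell_N$ using draws from $p$. Always $\ell_1=1-1/k$.

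Let $\epsilon_{ij}$ be the error probability at position $i$ when only position $j$ has been seen. Outside case 3,
$$\ell_N=N\sum_{i\ne j}\epsilon_{ij}\,p_ip_j^{N-1}\qquad(N\ge2).$$
Put $m_N=\max_{0\le x\le1}Nx(1-x)^{N-1}=(1-1/N)^{N-1}$. This sequence decreases, with $m_2=1/2$, $m_3=4/9$ and $m_4=27/64$. For $N\ge3$ we also have
$$Q_N:=N\sum_{i\ne j}p_ip_j^{N-1}=\sum_jp_j\cdot Np_j^{N-2}(1-p_j)\le\frac N{N-1}\,m_{N-1}.$$
Hence $Q_3\le3/4$, and $Q_N\le16/27$ for $N\ge4$.

*Case 1.* Each cell is a path on three states. On each edge, choose the endpoint closer to the parent. The parent never errs, and each other member errs in just one direction. So at most one $\epsilon_{ij}$ is nonzero, and $\ell_N\le m_N\le1/2$ for $N\ge2$. By (2) the ratio is at most $1/2$.

*Cases 2 and 5.* Each cell is a four-cycle. On an edge at the parent, let the parent err with probability $2/7$ and its neighbor with probability $5/7$. On each of the other two edges, let the neighbor err with probability $3/7$ and the opposite state with probability $4/7$.

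Then all $\epsilon_{ij}$ equal $2/7$, except on the exceptional pair. There they are $(5/7,3/7)$, $(3/7,5/7)$, or the average of these. By linearity and symmetry, we may assume that the exceptional pair $\{i,j\}$ has $\epsilon_{ij}=5/7$ and $\epsilon_{ji}=3/7$. We get
$$\begin{aligned}
\ell_2&=\tfrac47\Big(1-\sum_lp_l^2+2p_ip_j\Big)\le\tfrac47,\\
\ell_3&=\tfrac27Q_3+\tfrac37\big(p_ip_j(p_i+p_j)+2p_ip_j^2\big)\le\tfrac3{14}+\tfrac37\big(\tfrac14+\tfrac8{27}\big)<\tfrac9{20},\\
\ell_N&\le\tfrac27\cdot\tfrac{16}{27}+\tfrac47\cdot\tfrac{27}{64}<\tfrac5{12}\qquad(N\ge4).
\end{aligned}\tag{5}$$
In case 5, all $\ell_N$ are at most $2/3$, as required.

In case 2, use (5) and $\Lambda^3\ge2\Lambda^2-\Lambda$ to obtain
$$\begin{aligned}
\sum_{N\ge1}(0.515-\ell_N)\frac{\Lambda^{N-1}}{N!}
&\ge0.015-0.0283\Lambda+0.0108\Lambda^2+0.004\Lambda^3\\
&\ge0.015-0.0323\Lambda+0.0188\Lambda^2 .
\end{aligned}$$
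The last polynomial has negative discriminant. So the ratio is at most $0.515$.

*Case 3.* When predicting the smaller of two positions, let the parent err with probability $1/4$ and the other state with probability $3/4$. If $\{i,j\}$ is the exceptional pair, then
$$\ell_2\le\tfrac34\Big(1-\sum_lp_l^2\Big)+p_ip_j\le\tfrac34 .$$
Let $N\ge3$. Unless all draws lie in the exceptional pair, at most one prediction can be wrong, and it is wrong with probability at most $1/2$. Conditional on all draws lying in that pair, the expected number of errors is at most $\frac12\cdot\frac34+\frac14\cdot\frac49<\frac12$, by the bounds on $Q_N$ and $m_N$. Hence $\ell_N\le1/2$.

The ratio is therefore at most $1/2+\Lambda^2/(8(e^\Lambda-1))$. Since $\Lambda^3\ge4\Lambda^2-4\Lambda$,
$$\frac{e^\Lambda-1}\Lambda\ge1+\frac\Lambda2+\frac{\Lambda^2}6+\frac{\Lambda^3}{24}\ge1+\frac\Lambda3+\frac{\Lambda^2}3\ge1.48\,\Lambda .$$
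This bounds the ratio by $1/2+1/(8\cdot1.48)<0.585$.

*Case 4.* Use the rule of case 2 on the positions in $[M]$. Let $r_0$ be its risk there, and put $w=e^{-\Lambda}$. Case 2 and (5) give
$$r_0\le0.515(1-w),\qquad r_0\le\tfrac5{12}(1-w)+w\Big(\frac\Lambda{12}+\frac{13\Lambda^2}{168}+\frac{\Lambda^3}{180}\Big).\tag{6}$$
If $x_0$ has mass $s$, we need $r_0+se^{-s}/2\le0.66(1-we^{-s})$. It suffices to show that $r_0+\varphi(w)\le0.66$, where
$$\varphi(w)=\sup_{s\ge0}e^{-s}(s/2+0.66w).$$
This function is convex. It satisfies $\varphi(0)=1/(2e)<0.184$, $\varphi(1/4)=e^{-0.67}/2<0.256$ and $\varphi(1)=0.66$.

For $w\in[1/4,1]$, use the first bound in (6). The convex function $0.515(1-w)+\varphi(w)$ is at most $0.66$ at both endpoints.

For $w\le1/4$, we have $\varphi(w)\le0.184+0.288w$. Use the second bound in (6) and maximize each term separately:
$$\begin{aligned}
r_0+\varphi(w)&\le\tfrac5{12}+0.184+e^{-\Lambda}\Big(\frac{\Lambda-3/2}{12}+\frac{13\Lambda^2}{168}+\frac{\Lambda^3}{180}\Big)\\
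&\le\tfrac5{12}+0.184+\frac{e^{-5/2}}{12}+\frac{13}{42e^2}+\frac3{20e^3}<0.658 .
\end{aligned}$$
This completes the last case. ∎

### E.5 Interpolation

**Lemma 19.** *For every nonempty $\Omega'$, some normal rule attains $\kappa(B(\Omega'))$.*

**Proof.** Adding $1$ to $y_i$ changes the secret of each pair $\{i,j\}$ by a fixed element of $G$. Let $\gamma_i$ add $1$ to every label at position $i$, and add that element to the share $s_{ji}$ of every point at each position $j\ne i$. Then $\gamma_i$ preserves $B(\Omega')$ and fixes every point at position $i$.

These maps, together with the flip of the label of $x_0$ in case 4, generate a finite group. Average an optimal rule over this group. The result is invariant, and it is still optimal because risk is affine.

Suppose $|I|\le1$ and the test point is unseen. One of the generators fixes the sample and the test point while cycling its labels. So the averaged rule gives these labels equal probabilities. Raising them to a uniform distribution, and repeating seen labels, cannot increase the risk on any pattern. ∎

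**Lemma 20.** *For every $\Omega'\subseteq\Omega$ and $\omega_0\in\Omega$, with the convention $\kappa(B(\emptyset))=0$,*
$$\kappa\big(B(\Omega'\cup\{\omega_0\})\big)\le\max\{\alpha,\kappa(B(\Omega'))\}+3/R .$$

**Proof.** Let $a_0$ be an optimal normal rule for $B(\Omega')$, or any normal rule if $\Omega'$ is empty. Let $a_1$ be the rule of Lemma 18 centered at $\omega_0$. Put
$$\theta(\omega)=\max\{0,\ 1-\mathrm{dist}(\omega,\omega_0)/R\}.$$
Define a new rule that mixes $a_1$ and $a_0$ as follows.

- If $|I|\ge3$, give $a_1$ weight $\theta(\omega)$, where $\omega$ is the state determined by the points.
- If $|I|=2$, give $a_1$ the maximum of $\theta$ over the cell determined by the points.
- If $|I|\le1$, the two rules agree, and we use their common prediction.

Fix a measure $\lambda$ on a pattern with state $\omega\in\Omega'\cup\{\omega_0\}$. Compare the new rule with the fixed mixture $\theta(\omega)a_1+(1-\theta(\omega))a_0$. In this mixture, $a_1$ has positive weight only if $\omega$ is in the ball, and $a_0$ has positive weight only if $\omega\in\Omega'$. Its ratio is therefore at most $\max\{\alpha,\kappa(B(\Omega'))\}$.

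The new rule differs from this mixture only when $|I|=2$ and the test point is unseen. Cells have diameter one, so the error probabilities then differ by at most $1/R$. A sample has at most three such leave-one-out predictions: two at positions in $I$ and one at $x_0$. By (2), the ratios differ by at most $3/R$. ∎

### E.6 Concluding proof

**Proof of Theorem 4.** Fix one of the five cases and $c\in(\alpha,\beta)$. Choose $M$ as in Lemma 17, and let $R$ be any integer with $\alpha+3/R\le c$. Insert the states of $\Omega$ one at a time, and let $\Omega'$ be the last set with $\kappa(B(\Omega'))\le c$. The next set has hardness greater than $c$, so Lemma 20 gives
$$c-3/R<\kappa(B(\Omega'))\le c .$$
Since $R$ can be arbitrarily large, $c\in\mathcal K$.

The five open intervals cover $(1/2,0.7)$, and $1/2\in\mathcal K$. As $1/(2e)<0.2$, repeated use of Lemma 16 gives $[1/2,\infty)\subseteq\mathcal K$. Proposition 15 completes the proof. ∎

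**Proof of Theorem 2.** A class without an infinite Littlestone tree has constant $0$. By Theorem 3, every other class has constant at least $1/2$, and at least $1$ if it is pointwise finite. Theorem 4 attains all the remaining positive real values. A singleton class attains $0$. The class $\{0,1\}^{\mathbb N}$ requires arbitrarily slow rates (Bousquet et al., 2021), so it attains $\infty$. ∎
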